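# An Exact Minimax Formula and a Concentration Inequality for the Components of Vectors on Great Subspheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to Gaussian the components of a unit vector $\vec x\in\mathbb R^N$ can be when $\vec x$ must satisfy $k$ arbitrary homogeneous linear constraints. For $1\le k\le N-2$, we show that every subspace of codimension $k$ contains a unit vector for which the empirical CDF of $\sqrt N\vec x$ is within Kolmogorov–Smirnov distance $(k+1)/(2N)$ of the standard Gaussian CDF, and that this value is optimal. For $0\le k\le N-2$ and a uniform random unit vector in any such subspace, the distance exceeds $k/(2N)+6\sigma/\sqrt N+\epsilon$ with probability at most $2e^{-N\epsilon^2/(2\sigma^2)}$, where $\sigma$ is an explicit function of $k/N$. When $k/N$ tends to a limit in $(0,1)$, neither the leading term $k/(2N)$ nor the constant in the exponent can be improved.

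## 1 Introduction

If $\vec X$ is uniform on the unit sphere $S^{N-1}\subset\mathbb R^N$, the empirical distribution of the components of $\sqrt N\vec X$ approaches the standard Gaussian as $N\to\infty$; see Diaconis and Freedman [8]. Ben Arous, Dembo, and Guionnet [3] proved the corresponding large deviation principle. Samani [15] gave an explicit finite-sample bound on the Kolmogorov–Smirnov (KS) distance by combining the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [12] with a rescaling argument.

Now impose $k\ge1$ independent homogeneous linear constraints. The vector is confined to a great subsphere, which has measure zero, so these results no longer apply. Must the subsphere still contain a vector with nearly Gaussian components? Are most of its vectors of this kind?

Earlier work treats special subspaces. Kac, Kiefer, and Wolfowitz [9] found the limiting empirical process for the hyperplane $\sum x_i=0$. Bartl and Mendelson [2] obtained bounds that hold simultaneously for many vectors in the range of a Gaussian random matrix. A uniform vector on a great subsphere is also the normalized residual vector of a Gaussian linear model with $k$ regressors. Residual empirical processes with growing $k$ were studied asymptotically, under conditions on the design, by Portnoy [14], Mammen [11], and Chen and Lockhart [6]. Mammen showed in particular that a bias can dominate the fluctuations when $k^2/N\to\infty$.

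We answer both questions for every subspace of dimension at least two, with no further assumption. Theorem 2.1 gives the exact worst-case KS distance of the best vector. Theorem 2.2 is a finite-sample concentration inequality for a random vector, and Proposition 2.4 shows that its exponent is optimal when $k$ is proportional to $N$. We are not aware of an earlier determination of either worst case.

Section 2 states the results and Section 3 outlines the arguments. Section 4 contains the lemmas, and Section 5 assembles them. Two computations are deferred to the Appendix.

## 2 Main Results

Let $\Phi$ and $\phi$ be the standard Gaussian CDF and density, and let $\bar\Phi=1-\Phi$. For $\vec y\in\mathbb R^N$, put
$$
\widehat F_{\vec y}(s)=\frac1N\#\{i: y_i\le s\},\qquad D(\vec y)=\sup_{s\in\mathbb R}\big|\widehat F_{\vec y}(s)-\Phi(s)\big|.
$$
The extremal subspace of codimension $k$ for both of our questions is
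$$
E_k=\{\vec x\in\mathbb R^N: x_1=\dots=x_{k+1}\}.
$$

**Theorem 2.1 (Best Vector).** *Let $1\le k\le N-2$. Every continuous odd map $f:S^{N-1}\to\mathbb R^k$ vanishes at some $\vec x$ with $D(\sqrt N\vec x)\le (k+1)/(2N)$. Moreover, with $E$ ranging over linear subspaces of $\mathbb R^N$,*
$$
\max_{\operatorname{codim}E=k}\ \ \min_{\vec x\in E\cap S^{N-1}}D(\sqrt N\vec x)=\frac{k+1}{2N},\tag{1}
$$
*and $E_k$ attains the maximum. For $N\geq 2$, formula (1) fails at $k=0$ and at $k=N-1$.*

To describe a typical vector, define $\sigma(\beta)>0$ for $\beta\in(0,1]$ by
$$
\sigma(\beta)^2=\frac\beta4+\frac{1-\beta}{2\pi}\left(1+\frac1{\beta+\sqrt\beta}\right)^2.\tag{2}
$$

**Theorem 2.2 (Concentration on a Subsphere).** *Let $E\subseteq\mathbb R^N$ be a linear subspace of codimension $k$, where $0\le k\le N-2$. Let $\vec X$ be uniform on $E\cap S^{N-1}$, and let $\sigma=\sigma(1-k/N)$. Then for all $\epsilon>0$,*
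$$
\Pr\left(D(\sqrt N\vec X)>\frac k{2N}+\frac{6\sigma}{\sqrt N}+\epsilon\right)\le 2\exp\left(-\frac{N\epsilon^2}{2\sigma^2}\right).\tag{3}
$$

Bounding $\sigma$ gives a form in which the dimension of $E$ plays the role of a sample size.

**Corollary 2.3 (Simplified Bound).** *Under the same assumptions,*
$$
\Pr\left(D(\sqrt N\vec X)>\frac k{2N}+\frac3{\sqrt{N-k}}+\epsilon\right)\le 2e^{-2(N-k)\epsilon^2}.
$$

These inequalities give conservative critical values for a KS test of normality applied to least squares residuals rescaled to length $\sqrt N$. They are valid for every fixed design of rank $k\le N-2$.

**Proposition 2.4 (Optimality).** *Suppose $N\to\infty$ and $1-k/N\to\beta_0\in(0,1)$, and let $\vec X$ be uniform on $E_k\cap S^{N-1}$. Then for every $u\ge0$,*
$$
\liminf_{N\to\infty}\ \Pr\left(D(\sqrt N\vec X)>\frac k{2N}+\frac{u\,\sigma(\beta_0)}{\sqrt N}\right)\ge 2\bar\Phi(u).
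$$
*Consequently, if $C,\tau>0$ are constants such that*
$$
\Pr\left(D(\sqrt N\vec X)>\frac k{2N}+\frac C{\sqrt N}+\epsilon\right)\le Ce^{-N\epsilon^2/(2\tau^2)}
$$
*for all $\epsilon>0$ along this sequence, then $\tau\ge\sigma(\beta_0)$.*

All four statements are proved in Section 5. The constants $6$ and $2$ in (3) are not optimized. For $k=0$ the exponent in (3) is Massart's $2N\epsilon^2$, but because of the added term $3/\sqrt N$, the bound of [15] is better for small deviations.

## 3 Proof Sketch

Write $y_{(1)}\le\dots\le y_{(N)}$ for the sorted components of $\vec y$. Checking the supremum at the jumps of $\widehat F_{\vec y}$ gives the standard formula
$$
D(\vec y)=\frac1{2N}+\frac1N\max_i\left|N\Phi(y_{(i)})-\left(i-\tfrac12\right)\right|,\tag{4}
$$
which remains valid when there are ties. Thus $D$ is continuous and even, and $D(\vec y)\le(k+1)/(2N)$ exactly when the sorted vector lies in the convex set
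$$
K=\left\{\vec v: v_1\le\dots\le v_N,\ \ \left|N\Phi(v_i)-\left(i-\tfrac12\right)\right|\le \tfrac k2\text{ for all }i\right\}.
$$

For Theorem 2.1, we start from a $k$-sphere whose points have few ties. We move each point continuously, respecting the order of its components, to a vector of length $\sqrt N$ whose sorted version lies in $K$. We then apply the following theorem [13].

**Theorem (Borsuk–Ulam).** *Every continuous odd map $S^k\to\mathbb R^k$ has a zero.*

The idea of looking at vectors with few ties comes from the topology of the "$k$-equal" manifolds of Björner and Welker [4], although we use none of their results. The continuous choice is made by Browder's partition of unity argument [5].

For Theorem 2.2 we use Gaussian normalization, as in [15]. Let $P$ be the orthogonal projection onto $E$, let $\vec Z$ be a standard Gaussian vector in $\mathbb R^N$, and set
$$
d=N-k,\qquad \beta=d/N,\qquad b=\sqrt\beta,\qquad \vec G=P\vec Z,\qquad \vec W=\vec G/b .
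$$
Then $\vec X=\vec G/|\vec G|$ is uniform on $E\cap S^{N-1}$ and is independent of $|\vec G|^2$, which is $\chi^2$ with $d$ degrees of freedom. The variances $p_i=P_{ii}$ of the $G_i$ lie in $[0,1]$ and sum to $d$.

The $G_i$ may be strongly dependent. In place of independence we use the Brascamp–Lieb inequality, in the geometric form that Ball [1] applied to sections of the cube. The Gaussian statement below is [7, Theorem 1(i)] applied to the covariance matrix $P\le I$.

**Theorem (Brascamp–Lieb).** *If all $p_i>0$, then for nonnegative measurable $f_1,\dots,f_N$,*
$$
\mathbb E\prod_{i=1}^N f_i(G_i)\le\prod_{i=1}^N\left(\mathbb E f_i(G_i)^{1/p_i}\right)^{p_i}.\tag{5}
$$

The difficulty is that the powers $1/p_i$ are unbounded. Lemma 4.3 overcomes this with a bound that is affine in $p_i$, so that only $\sum p_i=d$ matters. This produces both $k/(2N)$ and $\sigma$. Chaining then makes the bound uniform in $s$, and a monotonicity argument passes from $\vec W$ to $\sqrt N\vec X$ without changing the exponent.

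## 4 Lemmas

The first two lemmas serve Theorem 2.1. We begin by showing that each pattern of few ties is compatible with both a short and a long vector of $K$. Length is certified by a linear inequality so that convexity is preserved.

**Lemma 4.1 (Short and Long Vectors).** *Let $1\le k\le N-2$. There is a unit vector $\vec w$ with $w_{N+1-i}=-w_i$ that has the following property. For every partition of $\{1,\dots,N\}$ into at least $N-k$ blocks of consecutive integers, there are $\vec v^{\,-},\vec v^{\,+}\in K$, both constant on each block, with*
$$
|\vec v^{\,-}|<\sqrt N,\qquad \langle\vec w,\vec v^{\,+}\rangle\ge\sqrt N .
$$

*Proof.* The block sizes $m_B$ satisfy $\sum_B(m_B-1)\le k$. On a block $\{r+1,\dots,r+m\}$, give $\vec v^{\,-}$ the value $\Phi^{-1}((r+m/2)/N)$. For $i$ in this block,
$$
\left|N\Phi(v_i^-)-\left(i-\tfrac12\right)\right|\le\frac{m-1}2\le \frac k2,
$$
so $\vec v^{\,-}\in K$. The function $\psi=(\Phi^{-1})^2$ has integral $1$ over $(0,1)$. It is strictly convex because $\psi'(\Phi(x))=2x/\phi(x)$ is strictly increasing. Jensen's inequality gives
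$$
m\,\psi\left(\frac{r+m/2}N\right)<N\int_{r/N}^{(r+m)/N}\psi ,
$$
and summing over the blocks gives $|\vec v^{\,-}|^2<N$.

We now define $\vec w$. If $k$ is odd, let $\vec w=(-1,0,\dots,0,1)/\sqrt2$. If $k$ is even, let
$$
v_i^*=\Phi^{-1}\left(\frac1N\max\left\{\frac12,\ i-\frac12-\frac k2\right\}\right),\qquad v^*_{N+1-i}=-v_i^*\qquad(i\le N/2),\tag{6}
$$
with middle component $0$ when $N$ is odd, and let $\vec w=\vec v^{\,*}/|\vec v^{\,*}|$. The vector $\vec v^{\,*}$ lies in $K$. It is constant on the first $k/2+1$ indices and on the last $k/2+1$ indices. Appendix A.1 shows that $|\vec v^{\,*}|\ge\sqrt N$.

There are at least two blocks, so the first and last are distinct and their sizes sum to at most $k+2$. Suppose the last has size at most $(k+1)/2$. Each of its indices then satisfies $i-\frac12+\frac k2\ge N$, so we can raise the value of $\vec v^{\,-}$ on this block without bound while staying in $K$. On this block $w_i\ge0$, and $w_N>0$, so the inner product with $\vec w$ eventually exceeds $\sqrt N$. The case of a first block of size at most $(k+1)/2$ is symmetric.

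In the remaining case $k$ is even, both end blocks have size $k/2+1$, and all other blocks are singletons. We take $\vec v^{\,+}=\vec v^{\,*}$. ∎

**Lemma 4.2 (An Odd Map into the Tube).** *Let $1\le k\le N-2$. There is a continuous odd map $h:S^k\to\mathbb R^N$ such that $|h(\vec z)|=\sqrt N$ and $D(h(\vec z))\le(k+1)/(2N)$ for all $\vec z$.*

*Proof.* The vectors with at most $N-k-1$ distinct components form a finite union of subspaces of dimension at most $N-k-1$. A generic subspace of dimension $k+1$ meets this union only at $0$. Identify $S^k$ with the unit sphere of such a subspace. Every $\vec z\in S^k$ then has at least $N-k$ distinct components. Define
$$
C(\vec z)=\left\{\vec y: D(\vec y)\le\tfrac{k+1}{2N},\ \ y_i\le y_j\text{ whenever }z_i\le z_j\right\},
$$
$$
C^-(\vec z)=\{\vec y\in C(\vec z):|\vec y|<\sqrt N\},\qquad C^+(\vec z)=\Big\{\vec y\in C(\vec z):\sum_i w_iy_{(i)}\ge\sqrt N\Big\}.
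$$
A permutation that sorts $\vec z$ also sorts every element of $C(\vec z)$. It identifies $C(\vec z)$ with the set of vectors in $K$ that are constant on the blocks of ties of $\vec z$. All three sets are therefore convex, and they are nonempty by Lemma 4.1. Since $D$ is even and $w_{N+1-i}=-w_i$, we also have $C^\pm(-\vec z)=-C^\pm(\vec z)$.

Let $U(\vec z)$ be the set of $\vec z\,'\in S^k$ such that $z_i'<z_j'$ whenever $z_i<z_j$. This is an open neighborhood of $\vec z$. If $\vec z\,'\in U(\vec z)$, then $z_i'\le z_j'$ implies $z_i\le z_j$, and so $C^\pm(\vec z)\subseteq C^\pm(\vec z\,')$.

Cover $S^k$ by finitely many sets $U(\vec z_j)$. Choose a subordinate partition of unity $(\chi_j)$ and points $\vec y_j^{\,\pm}\in C^\pm(\vec z_j)$. By convexity, $g^\pm(\vec z)=\sum_j\chi_j(\vec z)\vec y_j^{\,\pm}$ lies in $C^\pm(\vec z)$, and so does
$$
h^\pm(\vec z)=\tfrac12\left(g^\pm(\vec z)-g^\pm(-\vec z)\right).
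$$
The maps $h^\pm$ are continuous and odd, and $|h^-|<\sqrt N\le|h^+|$ by the Cauchy–Schwarz inequality.

The quadratic $t\mapsto|(1-t)h^-(\vec z)+th^+(\vec z)|^2-N$ has positive leading coefficient, is negative at $0$, and is nonnegative at $1$. Its unique positive root $t(\vec z)$ lies in $(0,1]$ and is a continuous even function of $\vec z$. The map $h=(1-t)h^-+th^+$ is therefore continuous and odd, has norm $\sqrt N$, and satisfies $h(\vec z)\in C(\vec z)$. ∎

The remaining lemmas serve Theorem 2.2. The next one bounds a single factor on the right side of (5).

**Lemma 4.3 (One Component).** *Let $p\in(0,1]$, $r\ge0$, $\theta\ge0$, and $q=\bar\Phi(r/\sqrt p)$. Then*
$$
p\ln\left(1-q+qe^{\theta/p}\right)\le p\left(\theta\bar\Phi(r)+\frac{\theta^2}8\right)+(1-p)\max\left\{\theta-\frac{r^2}2,\ \theta\bar\Phi(r)\right\}.
$$

*Proof.* Let $\operatorname{kl}(a,q)=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}$. The left side equals the maximum of $\theta a-p\operatorname{kl}(a,q)$ over $a\in[0,1]$. If $a\le\bar\Phi(r)$, this expression is at most $\theta\bar\Phi(r)$, which is at most the right side.

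Otherwise write $a=c+(1-c)\bar\Phi(r)$, where $c=1-(1-a)/\Phi(r)\in(0,1]$. For $x\ge r$, the bound $\phi(x)\ge x\bar\Phi(x)$ gives
$$
\frac{\partial}{\partial x}\operatorname{kl}(a,\bar\Phi(x))=\frac{\phi(x)}{\bar\Phi(x)}\left(1-\frac{1-a}{\Phi(x)}\right)\ge cx .
$$
Integrating from $r$ to $r/\sqrt p$ yields $p\operatorname{kl}(a,q)\ge p\operatorname{kl}(a,\bar\Phi(r))+(1-p)cr^2/2$. Hence
$$
\theta a-p\operatorname{kl}(a,q)\le p\Big[\theta a-\operatorname{kl}(a,\bar\Phi(r))\Big]+(1-p)\left[c\left(\theta-\frac{r^2}2\right)+(1-c)\theta\bar\Phi(r)\right].
$$
By Pinsker's inequality $\operatorname{kl}(a,a')\ge2(a-a')^2$, the first bracket is at most $\theta\bar\Phi(r)+\theta^2/8$. The second is a convex combination of the two entries of the maximum. ∎

In Lemmas 4.4–4.6 we assume that all $p_i>0$. Put
$$
H=\Phi-\frac12,\qquad \ell=\phi(0)\left(1+\frac1{b(1+b)}\right),\qquad V=\sigma(\beta)\sqrt N,\qquad n=Nb^3=db .
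$$
From (2) and $k=N(1-b^2)$, we get
$$
V^2=\frac d4+k\ell^2,\qquad kb\ell=(N-n)\phi(0).\tag{7}
$$
The process we need to control is
$$
T(s)=N\big(\Phi(s)-\widehat F_{\vec W}(s)\big)-\frac k2=\#\{i:W_i>s\}-N\bar\Phi(s)-\frac k2 .
$$

**Lemma 4.4 (Pointwise Bound).** *For $\theta\ge0$ and $s\in\mathbb R$, we have $\mathbb Ee^{\theta T(s)}\le\omega(s)\,e^{\theta^2V^2/2}$, where*
$$
\omega(s)=\begin{cases}e^{-\theta k(1/2-\Phi(s))},&s<0,\\[2pt] \max\left\{e^{-k(bs-\theta\ell)^2/2},\ e^{-\theta k\bar\Phi(s)}\right\},&s\ge0.\end{cases}
$$

*Proof.* First let $s\ge0$ and $r=bs$. Apply (5) with $f_i(x)=\exp(\theta\mathbf 1_{\{x>r\}})$ and bound each factor by Lemma 4.3. Since $\sum p_i=d$ and $\sum(1-p_i)=k$, we obtain
$$
\ln\mathbb Ee^{\theta T(s)}\le\frac{d\theta^2}8+\max\{A_1,A_2\},
$$
where
$$
A_1=\theta\big[NH(s)-dH(bs)\big]-\frac{kr^2}2,\qquad A_2=\theta\left[NH(s)-NH(bs)-\frac k2\right].
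$$
The bracket in $A_1$ vanishes at $s=0$. Its derivative is
$$
N\phi(s)-n\phi(bs)\le(N-n)\phi(s)\le kb\ell
$$
by (7). The bracket is thus at most $k\ell r$, and
$$
A_1\le\frac{k\theta^2\ell^2}2-\frac{k(r-\theta\ell)^2}2 .
$$
Concavity of $H$ on $[0,\infty)$ gives $H(bs)\ge bH(s)$. Since $N(1-b)\le k$, it follows that $A_2\le\theta k(H(s)-\frac12)=-\theta k\bar\Phi(s)$. The claim for $s\geq 0$ now follows from (7).

Now let $s<0$. Since $p_i\le1$,
$$
T(s)\le N\Phi(s)-\frac k2-\sum_ip_i\mathbf 1_{\{W_i\le s\}} .
$$
Inequality (5) and Hoeffding's lemma give
$$
\ln\mathbb Ee^{\theta T(s)}\le\frac{d\theta^2}8+\theta\left[N\Phi(s)-\frac k2-\sum_ip_i\Phi\left(\frac{bs}{\sqrt{p_i}}\right)\right].
$$
The function $\Phi$ is convex on $(-\infty,0]$, and $b\sum\sqrt{p_i}\le b\sqrt{Nd}=d$. By Jensen's inequality with weights $p_i/d$, the last sum is at least $d\,\Phi\big(\frac{bs}d\sum\sqrt{p_i}\big)\ge d\,\Phi(s)$. The bracket is therefore at most $-k(\frac12-\Phi(s))$. ∎

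The process $T$ can rise quickly only across an interval that contains too few components. The next lemma shows that such intervals are unlikely.

**Lemma 4.5 (No Gaps).** *If $I$ is an interval of standard Gaussian measure $\mu>0$, then for all $x>0$,*
$$
\Pr\left(\#\{i:W_i\in I\}<n\mu-\sqrt{2n\mu x}\right)\le e^{-x}.
$$

*Proof.* Since $p_i\le 1$, the density $\phi_i$ of $W_i$ satisfies $\phi_i(s)\ge b\,\phi(0)e^{-\beta s^2/(2p_i)}$. Jensen's inequality with weights $p_i/d$ gives
$$
\sum_ip_i\phi_i(s)\ge db\,\phi(0)\exp\left(-\frac{N\beta s^2}{2d}\right)=n\phi(s).
$$
Let $M=\#\{i:W_i\in I\}$. As $M\ge\sum p_i\mathbf 1_{\{W_i\in I\}}$, inequality (5) shows that for $\theta\ge0$,
$$
\mathbb Ee^{-\theta M}\le\prod_i\left(1-(1-e^{-\theta})\Pr(W_i\in I)\right)^{p_i}\le e^{-(1-e^{-\theta})n\mu}\le e^{-(\theta-\theta^2/2)n\mu}.
$$
Apply Markov's inequality with $\theta=\sqrt{2x/(n\mu)}$. ∎

**Lemma 4.6 (Uniform Bound).** *For all $u\ge1$,*
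$$
\Pr\Big(\sup_sT(s)>(u+6)V\Big)\le\tfrac18e^{-u^2/2}.
$$

*Proof.* Set
$$
J=\left\lceil1000u^2+\frac{N-n}V\right\rceil,\qquad\theta=\frac{u+4}V,\qquad s_j=\Phi^{-1}(j/J)\quad(0\le j<J).
$$
Here $s_0=-\infty$ and $T(s_0)=-k/2\le 0$. Although $J$ may grow with $N$, Appendix A.2 shows that
$$
\sum_{j=1}^{J-1}\omega(s_j)\le1008u^2.\tag{8}
$$
Lemma 4.4, Markov's inequality, and the union bound then give
$$
\Pr\Big(\max_jT(s_j)>(u+4)V\Big)\le1008u^2e^{-(u+4)^2/2}\le1008e^{-12}e^{-u^2/2}<0.007e^{-u^2/2}.\tag{9}
$$

For each level $\nu\ge1$, divide $\mathbb R$ into $2^\nu J$ intervals $(s,s']$ of Gaussian measure $2^{-\nu}/J$, and put $x_\nu=u^2/2+\ln J+3\nu$. By Lemma 4.5, every such interval, at every level, satisfies
$$
T(s')-T(s)\le\frac{N-n}{2^\nu J}+\sqrt{\frac{2nx_\nu}{2^\nu J}}\tag{10}
$$
outside an event of probability at most
$$
\sum_{\nu\ge1}2^\nu Je^{-x_\nu}=\frac2{e^3-2}e^{-u^2/2}<0.111e^{-u^2/2}.\tag{11}
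$$
Any finite endpoint of these intervals can be reached from some $s_j$ by moving right across at most one interval of each level. These endpoints are dense, $T$ is right-continuous, and $n\le d\le4V^2$. So (10) implies
$$
\sup_sT(s)\le\max_jT(s_j)+\frac{N-n}J+VR,\qquad R=\sqrt{\frac8J}\sum_{\nu\ge1}2^{-\nu/2}\sqrt{x_\nu}.
$$
The choice of $J$ gives $(N-n)/J\le V$.

It remains to show that $R\le1$. The weights $2^{-\nu/2}$ sum to $1+\sqrt2$, and the weighted mean of $\nu$ is $2+\sqrt2$. Concavity of the square root gives
$$
R^2\le\frac{47\,(u^2/2+\ln J+10.3)}J .
$$
This bound decreases in $J$, and $J\ge1000u^2$. Hence
$$
R^2\le\frac{47\,(u^2/2+2\ln u+17.3)}{1000u^2}\le\frac{47\cdot17.8}{1000}<1 .
$$
Adding (9) and (11) completes the proof. ∎

Finally, we return from $\vec W$ to the sphere. This costs only a constant factor in probability.

**Lemma 4.7 (Removing the Scale Factor).** *If $d\ge2$, then for every $c>0$,*
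$$
\Pr\big(D(\sqrt N\vec X)>c\big)\le e\,\Pr\big(D(\vec W)>c\big).
$$

*Proof.* Fix $\vec y$. Each $\Phi(\rho y_{(i)})$ is monotone in $\rho>0$, so by (4) the set $\{\rho>0:D(\rho\vec y)\le c\}$ is an interval, possibly empty. If $D(\vec y)>c$, this interval misses all of $(0,1]$ or all of $[1,\infty)$.

We have $\vec W=\rho\sqrt N\vec X$, where $\rho=|\vec G|/\sqrt d$ is independent of $\vec X$. For $d\ge2$, the variable $\rho^2$ has mean $1$ and a log-concave density. Grünbaum's inequality [10, Lemma 5.4] states that a real random variable with a log-concave density lies on each side of its mean with probability at least $1/e$. Hence $\Pr(D(\vec W)>c\mid\vec X)\ge1/e$ on the event $\{D(\sqrt N\vec X)>c\}$. ∎

## 5 Proofs of Theorems 2.1 and 2.2, Corollary 2.3, and Proposition 2.4

*Proof of Theorem 2.1.* Take $h$ from Lemma 4.2. The map $\vec z\mapsto f(h(\vec z)/\sqrt N)$ is continuous and odd, so it has a zero $\vec z$ by the Borsuk–Ulam theorem. The point $\vec x=h(\vec z)/\sqrt N$ proves the first claim.

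Taking $f$ linear with kernel $E$ gives the upper bound in (1). The empirical CDF of a vector in $E_k$ has a jump of size at least $(k+1)/N$. Its distance from the continuous function $\Phi$ is at least half of that jump, which gives the lower bound.

For $k=0$, formula (4) shows that $D(\vec y)=1/(2N)$ forces $y_{(i)}=\Phi^{-1}((i-\frac12)/N)$. The Jensen argument in Lemma 4.1 then gives $|\vec y|<\sqrt N$, so (1) fails. For $k=N-1$, both unit vectors of $E_{N-1}$ have $D(\sqrt N\vec x)=\Phi(1)>1/2$, so (1) fails again. ∎

*Proof of Theorem 2.2.* Let $u=\epsilon\sqrt N/\sigma$. If $u<1$, the right side of (3) exceeds $1$, so assume $u\ge1$. Suppose first that all $p_i>0$. The quantity $ND(\vec W)-k/2$ is the larger of $\sup_sT(s)$ and the same supremum computed from $-\vec W$, which has the same law as $\vec W$. Lemmas 4.6 and 4.7 give
$$
\Pr\left(D(\sqrt N\vec X)>\frac k{2N}+\frac{(u+6)\sigma}{\sqrt N}\right)\le\frac e4\,e^{-u^2/2},
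$$
which implies (3).

A general $P$ is a limit of orthogonal projections $P_j$ of the same rank with positive diagonal. Then $P_j\vec Z/|P_j\vec Z|\to\vec X$ almost surely. Since $D$ is continuous and the event in (3) is defined by a strict inequality, Fatou's lemma carries the bound to the limit. ∎

*Proof of Corollary 2.3.* Since $b\le1$,
$$
(b\ell)^2=\frac1{2\pi}\left(1+\frac{b^2}{1+b}\right)^2\le\frac{(1+b/2)^2}{2\pi}\le\frac{5(1+b^2)}{8\pi}\le\frac{1+\beta}4 .
$$
Thus $\sigma^2=\beta/4+(1-\beta)\ell^2\le1/(4\beta)$, that is, $\sigma/\sqrt N\le1/(2\sqrt{N-k})$. Substitute this into (3). ∎

*Proof of Proposition 2.4.* For $E=E_k$, the first $k+1$ components of $\vec G$ all equal $A=\xi/\sqrt{k+1}$, where $\xi$ is standard Gaussian. The other $d-1$ components are standard Gaussians, independent of each other and of $\xi$. Let $B$ count how many of them lie below $A$.

We have $\sqrt N\vec X=\lambda\vec G/b$, where $\lambda=\sqrt d/|\vec G|\to1$ in probability. At the point $\lambda A/b$, the empirical CDF of $\sqrt N\vec X$ jumps from $B/N$ to $(B+k+1)/N$. Therefore
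$$
ND(\sqrt N\vec X)\ge\frac{k+1}2+|\Delta|,
$$
where
$$
\Delta=B+\frac{k+1}2-N\Phi(\lambda A/b)=\big[B-(d-1)\Phi(A)\big]+\big[(d-1)H(A)-NH(\lambda A/b)\big].
$$
Given $\xi$, the variable $B$ is binomial with success probability $\Phi(A)\to1/2$. So the first bracket, divided by $\sqrt N$, converges jointly with $\xi$ to a centered Gaussian of variance $\beta_0/4$ that is independent of $\xi$. Expanding $H$ at $0$ and using (7), the second bracket divided by $\sqrt N$ equals
$$
-\frac{(N-n)\phi(0)}{b\sqrt{Nk}}\,\xi+o_{\Pr}(1)=-\sqrt{1-\beta}\;\ell\,\xi+o_{\Pr}(1).
$$
Hence $\Delta/\sqrt N$ converges in law to a centered Gaussian of variance $\sigma(\beta_0)^2$. This proves the first claim.

The assumed inequality now implies that for all large $u$,
$$
2\bar\Phi(u)\le C\exp\left(-\frac{(u\sigma(\beta_0)-C)^2}{2\tau^2}\right).
$$
Taking logarithms, dividing by $u^2$, and letting $u\to\infty$ gives $\tau\ge\sigma(\beta_0)$. ∎

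## A Two Computations

### A.1 Proof that $|\vec v^{\,*}|\ge\sqrt N$

Here $k\ge2$ is even, so $N\ge4$. Let $q_i=\Phi^{-1}((i-\frac12)/N)$, $a=-q_1$, and $a'=-q_{\lfloor N/2\rfloor}$. By (6), $|v_1^*|=a$ and $|v_i^*|\ge|q_{i-1}|$ for $2\le i\le N/2$. Therefore
$$
|\vec v^{\,*}|^2\ge|\vec q\,|^2+2(a^2-a'^2).
$$
The trapezoid rule overestimates the integral of the convex function $\psi=(\Phi^{-1})^2$, so
$$
|\vec q\,|^2-a^2\ge N\int_{1/(2N)}^{1-1/(2N)}\psi=N\int_{-a}^ax^2\phi(x)\,dx=N-1-2Na\phi(a).
$$
Since $\bar\Phi(a)=1/(2N)$, the Mills ratio bound $a\phi(a)\le(1+a^2)\bar\Phi(a)$ gives $2Na\phi(a)\le1+a^2$. Thus $|\vec q\,|^2\ge N-2$.

For $N\ge4$ we have $a\ge\Phi^{-1}(7/8)>1.15$. Also, $\Phi(a')$ equals $\frac12+\frac1{2N}$ for even $N$ and $\frac12+\frac1N$ for odd $N$, so $a'\le\Phi^{-1}(0.7)<0.53$. Hence $a^2-a'^2>1$, and $|\vec v^{\,*}|^2>N$.

### A.2 Proof of (8)

Call the sum $\Omega$. Since $\omega\le1$, we have $\Omega\le J-1$, which settles the case $k=0$. Let $k\ge1$.

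Suppose $g:\mathbb R\to[0,1]$ is unimodal. Its sum over points that are at least $\eta$ apart is at most $1+\eta^{-1}\int g$. Indeed, each set $\{g>y\}$ is an interval, an interval of length $L$ contains at most $1+L/\eta$ of the points, and we can integrate over $y\in(0,1)$.

We apply this three times. The functions $e^{-\theta k(1/2-v)}\mathbf 1_{\{v<1/2\}}$ and $e^{-\theta k(1-v)}\mathbf 1_{\{v<1\}}$ are summed over the points $v=j/J$. The function $e^{-k(bs-\theta\ell)^2/2}$ is summed over the points $s_j$, which are at least $\sqrt{2\pi}/J$ apart. This gives
$$
\Omega\le3+J\kappa,\qquad\kappa=\frac2{\theta k}+\frac1{b\sqrt k}.
$$
Combining with $\Omega\le J$ and the definition of $J$,
$$
\Omega\le3+J\min\{1,\kappa\}\le4+1000u^2+\frac{\kappa(N-n)}V .
$$
Now $(N-n)/k=1+b^2/(1+b)\le3/2$. By (7), we also have $N-n=\sqrt{2\pi}\,kb\ell\le\sqrt{2\pi k}\;bV$. Hence
$$
\frac{\kappa(N-n)}V\le\frac3{u+4}+\sqrt{2\pi}<4,
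$$
and $\Omega\le1000u^2+8\le1008u^2$.
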